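\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large\textbf{A counting proof of the generalized minor inequalities
for the set covering polyhedron of circulant matrices}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Tolomei and Torres derived the generalized minor inequalities from integral
generating sets of certain cones. They concluded that boolean facets, the rank
constraint and minor inequalities do not always describe the first Chv\'atal
closure of the fractional set covering polyhedron of a circulant matrix. We
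prove these results directly from the definitions, replacing the structure
theory of circulant minors by two bounds on the number of uncontracted columns
in an interval. The same bounds prove the facet property that was stated
without proof, and shorten the separation algorithm.
\end{abstract}

\section{Introduction}

For a $0,1$ matrix $A$ with $n$ columns and a cost vector $c$, the
\emph{weighted set covering problem} asks for
\[
\min\{c^Tx : Ax\ge\one,\ x\in\{0,1\}^n\}.
\]
Its feasible points are called \emph{covers}. Their convex hull is the
\emph{set covering polyhedron} $Q^*(A)$, which lies inside the relaxation
\[
Q(A):=\{x\in[0,1]^n : Ax\ge\one\}.
\]
Between the two lies the \emph{first Chv\'atal closure} $Q'(A)$. It consists of
the points of $Q(A)$ that satisfy $a^Tx\ge\ceil{\beta}$ whenever $a$ is
integral and $a^Tx\ge\beta$ is valid for $Q(A)$.

When $A$ is a circulant matrix, each of its circulant minors gives a
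\emph{minor inequality}. These inequalities have coefficients $1$ and $2$, and
are due to Argiroffo and Bianchi \cite{AB} and to Bianchi, Nasini and Tolomei
\cite{BNT}. The main result of Tolomei and Torres \cite{TT} goes beyond them in
three steps.\footnote{Numbered statements are quoted from the arXiv versions.}
\begin{enumerate}
\item A cone attached to a circulant minor has an explicit integral generating
set \cite[Theorem 3.6]{TT}.
\item The resulting \emph{generalized minor inequalities}, with coefficients
$r$ and $r+1$, are valid for $Q'(A)$ \cite[Corollary 3.7]{TT}.
\item Some of them define new facets, so the inequalities known before do not
suffice to describe $Q'(A)$ \cite[Theorem 3.8]{TT}.
\end{enumerate}

The argument in \cite{TT} is set up through totally dual integral systems and
the classification of the vertices of $Q(A)$ in \cite{AB}. It takes the rows of
a minor from Aguilera's study of circulant minors \cite{Ag}, and their column
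sums from \cite{BNT}. The third step rests on an example with $59$ variables,
whose facet property is asserted but not proved. Later, Bianchi et
al.~\cite{BNTT1,BNTT2} described $Q^*(A)$ and the circulant minors of $A$ for
all circular matrices, by analyzing circuits in an auxiliary digraph.

Our proof needs none of this theory. It rests on one observation: if a
contraction of $C_n^k$ is isomorphic to $C_{n'}^{k'}$, then at least $k'$ of
any $k$ consecutive columns survive, and at most $k'+1$ of any $k+1$. The rows
and the column sums can be read off from these bounds, and a count once around
the circle gives the facets. The only outside fact we use is that every finite
linear description of a full-dimensional polytope contains a positive multiple
of each facet-defining inequality.

Several ideas are kept from earlier work. Adding the rows of a minor and
rounding is how the case $r=1$ is treated in \cite{AB} and
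\cite[Theorem 6]{BNT}. The description of those rows by runs of surviving
columns appears in \cite[Section 4]{BNTT2}. The use of fractional parts and
successive differences in Theorem~\ref{th:gen} comes from \cite{TT}, and the
first family of covers in Theorem~\ref{th:facet} is modelled on
\cite[Theorem 8]{BNT}.

Section~\ref{sec:prelim} establishes the two bounds. Section~\ref{sec:closure}
proves the three statements above, correcting two slips in the printed form of
the first. Section~\ref{sec:sep} deals with separation, and
Section~\ref{sec:concl} contains closing remarks.

\section{Notation, definitions and preliminary results}
\label{sec:prelim}

Indices in $[n]:=\{1,\dots,n\}$ are read modulo $n$. We write $e^j$ for the
$j$-th unit vector and $\chi^S$ for the incidence vector of $S\subseteq[n]$.
The \emph{gaps} of a nonempty set $S$ are the distances from each of its
elements to the next one around the circle.

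For $1\le k<n$, the \emph{circulant matrix} $C_n^k$ has the rows
$C^i:=\{i,\dots,i+k-1\}$, $i\in[n]$, which we identify with their incidence
vectors. From now on $2\le k\le n-2$. A nonempty set is a cover of $C_n^k$
exactly when its gaps are at most $k$. Since $\one$ and all $\one-e^j$ are
covers, $Q^*(C_n^k)$ and $Q'(C_n^k)$ are full-dimensional. The \emph{boolean
facets} are the inequalities defining $Q(C_n^k)$, and the \emph{rank
constraint} is $\one^Tx\ge\ceil{n/k}$.

Given $N\subset[n]$, put $M:=[n]\setminus N$ and $n':=|M|$. We call $C^i\cap M$
the \emph{trace} of $C^i$. The \emph{minor} $C_n^k/N$ has column set $M$, and
its rows are the inclusionwise minimal traces, each taken once. It is a
\emph{circulant minor} if, for some $1\le k'<n'$, it equals $C_{n'}^{k'}$ up to
permutations of rows and columns. We then write $C_n^k/N\approx C_{n'}^{k'}$.

List the integers whose residues lie in $M$ as $\dots<m_0<m_1<\cdots$, so that
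$m_{t+n'}=m_t+n$. For $1\le k'<n'$, the sets
\[
B_t:=\{m_{t+1},\dots,m_{t+k'}\}\subset[n]
\]
are called \emph{blocks}. There are exactly $n'$ blocks, and they are the rows
of a copy of $C_{n'}^{k'}$. A trace consists of successive elements of $M$.
Hence it is a block if it has $k'$ elements, and contains a block if it has
more.

\begin{lemma}\label{lem:count}
Let $1\le k'<n'$. Then $C_n^k/N\approx C_{n'}^{k'}$ if and only if
\begin{itemize}
\item[(a)] any $k$ consecutive indices include at least $k'$ elements of $M$,
and
\item[(b)] any $k+1$ consecutive indices include at most $k'+1$ elements of
$M$.
\end{itemize}
In this case the trace of $C^{m_t+1}$ is $B_t$, for every $t$.
\end{lemma}

\begin{proof}
Suppose $C_n^k/N\approx C_{n'}^{k'}$. Every trace contains a minimal one, which
gives (a). The minimal traces are $n'$ distinct blocks, so every block is a
trace. If (b) fails, then $m_{t+k'+1}-m_t\le k$ for some $t$. A row with trace
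$B_t$ must lie strictly between $m_t$ and $m_{t+k'+1}$, where there are fewer
than $k$ indices. This is impossible.

Now assume (a) and (b). Applying (a) to $C^{m_t+1}$ and (b) to
$\{m_t\}\cup C^{m_t+1}$ shows that the trace of $C^{m_t+1}$ is $B_t$. By (a),
every trace contains a block. So the minimal traces are exactly the blocks.
\end{proof}

With a circulant minor we associate the sets
\[
W:=\{j\in[n] : |C^{j-k}\cap M|=k'+1\},\qquad
W_0:=\{j\in N : j-k-1\in N\}.
\]
The results of \cite{TT} are stated with $W_0$. The two sets are compared in
Remark~\ref{rem:printed}.

\begin{lemma}\label{lem:sum}
If $C_n^k/N\approx C_{n'}^{k'}$, then $W\subseteq W_0$, we have
$|C^{j-k}\cap M|=k'$ for all $j\notin W$, and
\begin{equation}\label{eq:sum}
\sum_{i\in M}C^{i+1}=k'\one+\chi^W.
\end{equation}
\end{lemma}

\begin{proof}
By (a) and (b), the set $C^{j-k}\cap M$ has $k'$ or $k'+1$ elements. If it has
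$k'+1$, then (b) forces both neighboring indices $j-k-1$ and $j$ into $N$.
Finally, $j\in C^{i+1}$ if and only if $i\in C^{j-k}$, so the $j$-th coordinate
of the sum in \eqref{eq:sum} is $|C^{j-k}\cap M|$.
\end{proof}

\begin{remark}\label{rem:gaps}
For $k'=k-1$, conditions (a) and (b) say that $N$ is nonempty and that each of
its gaps is $k$ or $k+1$. Both $W$ and $W_0$ then consist of the elements of
$N$ that end a gap of length $k+1$.
\end{remark}

\section{Deriving inequalities for the first Chv\'atal closure}
\label{sec:closure}

Fix a circulant minor $C_n^k/N\approx C_{n'}^{k'}$. For $1\le r\le k'-1$, let
$g^r:=r\one+\chi^W$. By \eqref{eq:sum},
\begin{equation}\label{eq:g}
g^r=\frac{r}{k'}\sum_{i\in M}C^{i+1}
+\Bigl(1-\frac{r}{k'}\Bigr)\sum_{j\in W}e^j .
\end{equation}
Validity follows from this identity alone.

\begin{theorem}\label{th:valid}
For $1\le r\le k'-1$, the \emph{generalized $r$-minor inequality}
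\begin{equation}\label{eq:minor}
(r+1)\sum_{j\in W}x_j+r\sum_{j\notin W}x_j\ \ge\ \ceil{\frac{rn'}{k'}}
\end{equation}
is valid for $Q'(C_n^k)$. The same holds with $W_0$ in place of $W$.
\end{theorem}

\begin{proof}
By \eqref{eq:g}, every $x\in Q(C_n^k)$ satisfies $(g^r)^Tx\ge rn'/k'$. As $g^r$
is integral, rounding gives \eqref{eq:minor}. Since $x\ge0$ and
$W\subseteq W_0$, passing to $W_0$ cannot decrease the left-hand side.
\end{proof}

The \emph{minor inequalities} are the case $r=1$.

We turn to the generating set. The vertices considered in \cite{TT} are the
points $x^*=\chi^M/k'$ given by minors with $\gcd(n',k')=1$. Let $K$ be the
cone generated by the vectors $C^{i+1}$, $i\in M$, and $e^j$, $j\in N$. By
Lemma~\ref{lem:count}, these are normals of constraints that are tight at
$x^*$. A subset of $K\cap\Z^n$ is an \emph{integral generating set} if every
point of $K\cap\Z^n$ is a nonnegative integer combination of its elements.

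\begin{theorem}\label{th:gen}
If $\gcd(n',k')=1$, then
\[
\{C^{i+1} : i\in M\}\ \cup\ \{e^j : j\in N\}\ \cup\ \{g^r : 1\le r\le k'-1\}
\]
is an integral generating set for $K\cap\Z^n$.
\end{theorem}

\begin{proof}
Each $g^r$ lies in $K$ by \eqref{eq:g}. Let $b\in K\cap\Z^n$ and write
$b=\sum_{t}d_tC^{m_t+1}+f$, where $t$ runs modulo $n'$, $d_t\ge0$, and $f\ge0$
is supported in $N$. By Lemma~\ref{lem:count},
\[
b_{m_u}=d_{u-k'}+\dots+d_{u-1}\qquad\text{for every }u .
\]
Thus $d_u-d_{u-k'}=b_{m_{u+1}}-b_{m_u}$ is an integer. Since $\gcd(n',k')=1$,
all the $d_t$ have the same fractional part. Since $k'$ of them add up to an
integer, this part is $r/k'$ for an integer $0\le r\le k'-1$. Now
\eqref{eq:sum} gives
\[
b=\sum_t\lfloor d_t\rfloor\,C^{m_t+1}+r\one+z,
\qquad z:=\frac{r}{k'}\chi^W+f .
\]
So $z$ is integral, and it is nonnegative and supported in $N$. If $r=0$, we
are done. Otherwise $z$ is positive on $W$, hence $z\ge\chi^W$, and
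$r\one+z=g^r+(z-\chi^W)$ completes the decomposition.
\end{proof}

The case $N=\emptyset$ is allowed. It gives the generating set
$\{C^1,\dots,C^n,\one\}$ at the vertex $\one/k$, which is
\cite[Theorem 3.4]{TT}.

\begin{remark}\label{rem:printed}
The printed statement of \cite[Theorem 3.6]{TT} differs from
Theorem~\ref{th:gen} in two places, and both changes are necessary.

First, it lists the tight rows as the $C^i$ with $i+1\notin N$. This should
read $i-1\notin N$, as in \cite[Remark 4]{BNT}. For $C_{59}^4$ and
$N=\{1,6,\dots,56\}$, for instance, we have $3\notin N$ but $(C^2)^Tx^*=4/3$.

Second, it has $W_0$ in place of $W$, and its proof uses $W_0=W$. This equality
can fail: for $C_{15}^6$ and $M=\{3,6,9,12,15\}$, the minor is $C_5^2$ and
$W=\emptyset$, while $8\in W_0$. Whenever $W_0\ne W$ and $k'\ge2$, the set
formed with $W_0$ does not generate $g^1$. Indeed, each $r\one+\chi^{W_0}$
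exceeds $g^1$ in some coordinate and so cannot be used. The other generators
have coordinate sum $k'$ or $0$ on $M$, whereas $g^1$ has sum $n'$ there.
Thus Theorem~\ref{th:gen} agrees with the $W_0$ version in every case where
that version is true.
\end{remark}

The next result supplies the new facets.

\begin{theorem}\label{th:facet}
Let $k'\ge2$ and $r=k'-1$. If $n=qk-1$ and $n'=qk'+r$ for some integer $q$,
then \eqref{eq:minor} defines a facet of both $Q^*(C_n^k)$ and $Q'(C_n^k)$.
\end{theorem}

\begin{proof}
Since $rn'/k'=r(q+1)-r/k'$, the right-hand side of \eqref{eq:minor} is
$r(q+1)$. A cover is therefore tight if it has $q+1$ elements, none of them in
$W$, or if it has $q$ elements, exactly $r$ of them in $W$. Let $a^Tx=\alpha$
hold for all tight covers. By Theorem~\ref{th:valid} and full dimensionality,
it suffices to show that $(a,\alpha)$ is a multiple of $(g^r,r(q+1))$.

\emph{Coefficients outside $W$.} For $m_t\le j\le m_{t+1}$, consider
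\[
j<m_{t+k'}<m_{t+2k'}<\dots<m_{t+qk'}<j+n .
\]
We have $j\ge m_t$ and $j+n\le m_{t+1+n'}=m_{t+(q+1)k'}$, and (a) gives
$m_{u+k'}-m_u\le k$ for all $u$. So successive terms differ by at most $k$, and
the first $q+1$ terms form a cover. It is tight whenever $j\notin W$. Varying
$j$, and then $t$, we see that $a$ has a constant value $c$ outside $W$ and
that $\alpha=(q+1)c$.

\emph{Coefficients in $W$.} For $w\in W$, the set
$S_w:=\{w+k,w+2k,\dots,w+qk\}$ has gaps $k,\dots,k,k-1$, so it is a cover with
$q$ elements. The rows $C^{j-k}$, $j\in S_w$, lie end to end from $w$ to $w+n$.
They contain each index once, except for $w$, which is not in $M$. Hence, by
Lemma~\ref{lem:sum},
\[
n'=\sum_{j\in S_w}|C^{j-k}\cap M|=qk'+|S_w\cap W| .
\]
So $|S_w\cap W|=r$, the cover $S_w$ is tight, and
\begin{equation}\label{eq:run}
\sum_{j\in S_w\cap W}a_j=\alpha-(q-r)c=(r+1)c .
\end{equation}
As $\gcd(n,k)=1$, the sequence $k,2k,\dots,nk$ is a cyclic ordering of $[n]$.
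List $W$ in this order as $w_1,\dots,w_{|W|}$, with subscripts modulo $|W|$.
Then $S_{w_u}\cap W=\{w_{u+1},\dots,w_{u+r}\}$, and subtracting successive
equations \eqref{eq:run} gives $a_{w_u}=a_{w_{u+r}}$. Adding the coordinates in
\eqref{eq:sum} gives
\[
|W|=n'k-nk'=r(k+1)+1 ,
\]
which is coprime to $r$. Thus $a$ is constant on $W$, with value $(r+1)c/r$ by
\eqref{eq:run}. We conclude that $(a,\alpha)=\frac{c}{r}\,(g^r,r(q+1))$.
\end{proof}

It remains to exhibit such minors with $r\ge2$.

\begin{theorem}\label{th:main}
Let $k\ge4$ and $n=qk-1$, where $q\ge k^2-2$ is an integer. Then some
generalized $(k-2)$-minor inequality defines a facet of $Q^*(C_n^k)$ and of
$Q'(C_n^k)$. Neither polytope is described by the boolean facets, the rank
constraint and the minor inequalities.
\end{theorem}

\begin{proof}
Choose $N$ with $k^2-k-1$ gaps of length $k+1$ and $q-k^2+2$ gaps of length
$k$; these lengths add up to $n$. By Remark~\ref{rem:gaps}, this gives a
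circulant minor with $k'=k-1$ and $W=W_0$. Since $|N|=q-k+1$, we have
$n'=q(k-1)+k-2$. So Theorem~\ref{th:facet} applies with $r=k-2$.

Any finite description of either polytope must contain a positive multiple of
this facet-defining inequality. That multiple has two coefficients in the ratio
$(k-1)/(k-2)$, which lies strictly between $1$ and $2$. None of the listed
inequalities has such a pair.
\end{proof}

Taking $k=4$, $q=15$ and $N=\{1,6,\dots,56\}$, we get $W=\{6,11,\dots,56\}$ and
the facet
\[
3\sum_{j\in W}x_j+2\sum_{j\notin W}x_j\ge32
\]
of $Q^*(C_{59}^4)$ announced in \cite{TT}. The choice $q=14$ gives the smaller
example $C_{55}^4$.

\section{A separation algorithm for generalized minor inequalities}
\label{sec:sep}

The separation results \cite[Theorems 4.4 and 4.5]{TT} concern the minors with
$k'=k-1$, described there by the parameters $d=n_1=1$. That algorithm takes
$O(n^3)$ time for each $r$ and each residue of $|W|$ modulo $k-1$. We keep the
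idea of using shortest paths, which comes from \cite{BCLM,BNT}, but read the
paths directly from Remark~\ref{rem:gaps}.

\begin{theorem}
The inequalities \eqref{eq:minor} with $k'=k-1$ can be separated, for all $r$
together, by $k+1$ single-source shortest path computations in an acyclic
digraph. This takes $O(n^2/k)$ arithmetic operations.
\end{theorem}

\begin{proof}
Let $\hat x\in\R^n$. Every set $N$ as in Remark~\ref{rem:gaps} contains some
$i\in\{1,\dots,k+1\}$. For each such $i$, take the digraph whose nodes are the
integer pairs $(h,\ell)$ with $0\le\ell\le h\le n/k$. The node $(h,\ell)$
records that $h$ gaps have been passed since $i$, of which $\ell$ have length
$k+1$. It is entered from $(h-1,\ell)$ at cost $0$ and from $(h-1,\ell-1)$ at
cost $\hat x_{i+hk+\ell}$, whenever these nodes exist.

If $hk+\ell=n$, the paths from $(0,0)$ to $(h,\ell)$ correspond to the sets
$N\ni i$ with $|N|=h$ and $|W|=\ell$. Such a path costs
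$\sum_{j\in W}\hat x_j$. Its inequality \eqref{eq:minor} is violated exactly
when this cost is less than
\[
\ceil{\frac{r(n-h)}{k-1}}-r\,\one^T\hat x ,
\]
a number that depends only on $h$ and $r$. So we find, for each $h$, a cheapest
such path over all $i$, and test the $O(n)$ pairs $(h,r)$. Each of the $k+1$
path computations is linear in the number of arcs, which is $O(n^2/k^2)$.
\end{proof}

To prescribe $r$ or the residue of $|W|=n-hk$, as in \cite{TT}, one tests only
the corresponding pairs $(h,r)$.

\section{Conclusions}
\label{sec:concl}

The two bounds of Lemma~\ref{lem:count} contain all the information about
circulant minors that the results of \cite{TT} require. They give the identity
\eqref{eq:sum}, from which validity and the generating set follow, and they
turn the example $C_{59}^4$ into a proved family of facets for every $k\ge4$.

The facets of Theorem~\ref{th:facet} are also minor related row family
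inequalities in the sense of \cite{To,BNTT1}. Facets of that kind with
arbitrarily large coefficients were constructed in \cite{NTKW}, so we claim no
novelty for their existence. We have not addressed the conjecture of \cite{TT}
that $Q'(C_n^k)$ is obtained from $Q(C_n^k)$ by adding the rank constraint and
all generalized minor inequalities.

\end{document}
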